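# Discarding Nodes Beats the Linear-Decoder Bound in Differentially Private Secure Multiplication with Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private multiplication of two real inputs by $\mathsf N$ nodes, of which $\mathsf T$ may collude, $\mathsf E$ may be erased and $\mathsf A$ may be adversarial. Hu and Cadambe showed that $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$ nodes approach the mean square error that is optimal for linear decoding with an honest minority. They concluded that this error is also optimal for decoders that discard some nodes and combine the others linearly. We show that this conclusion fails, by a factor that can be exponential in $\mathsf T$, and we prove a converse that does hold for these decoders.

Suppose that the two inputs receive independent noise, that $\mathsf N-\mathsf E-\mathsf A\le2\mathsf T$, and that the decoder retains $\mathsf K$ nodes. Put $\mathsf L=\binom{\mathsf N-\mathsf E-\mathsf A}{\mathsf K}$. For fixed privacy level and input power, the error is $\Omega(\mathsf L^{-4})$, and it is $\Omega((\mathsf L\log\mathsf L)^{-2})$ if $\mathsf K=\mathsf T+1$. For $\mathsf T\ge3$ and $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$, we construct schemes with error $O(\mathsf L^{-2})$ if $\mathsf K\ge\mathsf T+1$ and $O(\mathsf L^{-4})$ if $\mathsf K\ge\mathsf T+3$, provided that $\log\binom{\mathsf N}{\mathsf E+\mathsf A}=O(\mathsf L^{1/5})$. Under these conditions the optimal exponent is $2$ for $\mathsf K=\mathsf T+1$ and $4$ for $\mathsf K\ge\mathsf T+3$. The case $\mathsf K=\mathsf T+2$ is left open.

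## I. Introduction

In secure multiplication, each of $\mathsf N$ nodes receives shares of two private inputs and multiplies them, and a decoder combines the results. Perfect privacy against $\mathsf T$ colluding nodes is obtained with $2\mathsf T+1$ nodes by the BGW protocol [4]. Cadambe, Devulapalli, Jeong and Calmon [2] considered real inputs and $\mathsf T<\mathsf N\le2\mathsf T$ under differential privacy (DP). They determined the smallest mean square error $\mathtt{MSE}^*$ of a linear decoder. Hu and Cadambe [1] then approached $\mathtt{MSE}^*$ despite $\mathsf E$ erasures and $\mathsf A$ adversaries, using $\mathsf T+\mathsf E+2\mathsf A+1$ nodes.

A decoder that faces an adversary cannot be a fixed nonzero linear map, since one corrupted output would move its estimate arbitrarily far. The decoder of [1] first decides which outputs to keep. It then applies a linear map that depends only on the set of nodes kept. In [1, Remark 2], the converse of [2] is said to imply that $\mathtt{MSE}^*$ is optimal for all decoders of this kind.

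That implication does not hold, because the retained set depends on the data. Even under attack, many sets of correct outputs are available. Their linear maps can be designed to make different errors, and the decoder can choose among them. This paper determines how much that choice is worth. With $\mathsf L$ available sets, and under the conditions stated in the abstract, the optimal error has order $\mathsf L^{-2}$ up to logarithmic factors when $\mathsf T+1$ outputs are kept. It has order $\mathsf L^{-4}$ when at least $\mathsf T+3$ are kept. Our schemes use no more nodes than [1], the same local computation, and the same privacy guarantee. The achievability theorems of [1] and the converse of [2] are unaffected.

*Related works:* The layered noise and its polynomial form come from [2] and [1]. The extension to more multiplicands in [3] treats fixed linear decoders. To our knowledge, $\mathtt{MSE}^*$ was the best error known for the present class of decoders when $\mathsf N\le2\mathsf T+\mathsf E+2\mathsf A$, and no earlier converse accounts for data-dependent selection.

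Our constructions use several known ideas: the expansion of a masked product behind Beaver's multiplication [6], the classical reduction of multiplication to squaring, random quantizers [7], and the separation of discrete signals by rational independence, as in real interference alignment [8]. In the converse, privacy leaves two independent unpredictable inputs, whose product is then studied by Fourier analysis. This is in the spirit of McGregor et al. [9]. The passage from oscillatory integrals to sublevel sets is standard [10], [11, Sec. 2.4].

*Notations:* System parameters are written in sans-serif type and sets of nodes in calligraphic type. We write $[n]=\{1,\dots,n\}$ and $\|X\|_2=(\mathbb E X^2)^{1/2}$. The coefficient of $x^k$ in a polynomial $P$ is $P_k$. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. System Model and Main Results

We first define the class of decoders and then state the bounds.

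### A. System Model

The inputs $A,B\in\mathbb R$ satisfy $\mathbb E[A^2],\mathbb E[B^2]\le\eta$, where $\eta>0$. Node $i\in[\mathsf N]$ stores

$$\tilde A_i=a_iA+\tilde R_i,\qquad \tilde B_i=b_iB+\tilde S_i, \tag{1}$$

and outputs $\tilde C_i=\tilde A_i\tilde B_i$. The gains $a_i,b_i$ are constants. The noise has zero mean, and $A$, $B$, $(\tilde R_i)_i$ and $(\tilde S_i)_i$ are mutually independent. Our schemes have $a_i=b_i=1$, while our converse allows any gains.

Let $\mathcal E,\mathcal A\subseteq[\mathsf N]$ be disjoint, with $|\mathcal E|\le\mathsf E$ and $|\mathcal A|\le\mathsf A$. Let $\mathcal Y_{\mathcal E,\mathcal A}$ be the set of words $\mathbf y$ that are erased on $\mathcal E$, arbitrary on $\mathcal A$, and equal to $\tilde C_i$ elsewhere.

**Definition 1 (Mean square error).** The error of a scheme with decoder $d$ is

$$\sup_{\mathbb P_A,\mathbb P_B}\ \max_{\mathcal E,\mathcal A}\ \mathbb E\Big[\sup_{\mathbf y\in\mathcal Y_{\mathcal E,\mathcal A}}(d(\mathbf y)-AB)^2\Big]. \tag{2}$$

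As in [1], the corrupted values may depend on both inputs and on all the noise.

**Definition 2 ($\mathsf T$-node $\epsilon$-DP).** A scheme is $\mathsf T$-node $\epsilon$-DP if the following holds for every $\mathcal T$ with $|\mathcal T|\le\mathsf T$. Changing the value of $A$ by at most $1$ changes the probability of any event about $(\tilde A_i)_{i\in\mathcal T}$ by a factor of at most $e^\epsilon$. The same is required of $B$ and $(\tilde B_i)_{i\in\mathcal T}$.

**Definition 3 ($\mathsf K$-selecting decoder).** A $\mathsf K$-selecting decoder has fixed nonzero weights $(w_{\mathcal K,i})_{i\in\mathcal K}$ for every $\mathsf K$-set $\mathcal K\subseteq[\mathsf N]$. On receiving $\mathbf y$, it chooses a $\mathsf K$-set $\mathcal K$ of unerased nodes by an arbitrary Borel rule, and outputs

$$d(\mathbf y)=\sum_{i\in\mathcal K}w_{\mathcal K,i}\,y_i. \tag{3}$$

We denote by $\mathtt{MSE}_{\mathsf K}$ the infimum of (2) over all $\mathsf T$-node $\epsilon$-DP schemes with such a decoder.

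This is the class described in [1, Remark 2], graded by the number of outputs used. The decoder of [1] uses $\mathsf T+1$ outputs. The choice of $\mathcal K$ is internal to the decoder and is not shown to the nodes.

At least $\mathsf H=\mathsf N-\mathsf E-\mathsf A$ outputs are always correct. Throughout, $1\le\mathsf K\le\mathsf H$, and

$$\mathsf L=\binom{\mathsf H}{\mathsf K},\qquad m=\ln\binom{\mathsf N}{\mathsf H},\qquad \theta=1+\frac{m^5}{\mathsf L},\qquad \mu=\min\{\eta,\epsilon^{-2}\},\qquad \kappa=e^{1+\epsilon}. \tag{4}$$

The benchmark of [1], [2] is

$$\mathtt{MSE}^*=\Big(\frac{\eta\sigma_*^2}{\eta+\sigma_*^2}\Big)^2,\qquad \sigma_*^2=\frac{\big(e^{-\epsilon}(1+e^{-\epsilon})/2\big)^{2/3}+e^{-\epsilon}}{(1-e^{-\epsilon})^2}. \tag{5}$$

Here $\sigma_*^2$ is the least variance of additive $\epsilon$-DP noise [5]. (The expression printed for it in [1], [2] is larger, and using it would only widen our gains.) For $\epsilon\le1$, the ratio $\mathtt{MSE}^*/\mu^2$ lies between two positive absolute constants.

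### B. Main Results

The first theorem limits what any selection rule can achieve.

**Theorem 1.** If $\mathsf N\le2\mathsf T+\mathsf E+\mathsf A$, then

$$\mathtt{MSE}_{\mathsf K}\ \ge\ \frac{\mu^2}{2000\,\kappa^4\,\mathsf L^4}. \tag{6}$$

If in addition $\mathsf K\le\mathsf T+1$, then

$$\mathtt{MSE}_{\mathsf K}\ \ge\ \Big(\frac{\mu}{1280\,\kappa^2\,\mathsf L\ln(16\kappa\mathsf L)}\Big)^2. \tag{7}$$

*Proof:* See Section VI.

The second theorem shows that both exponents are attained when $\theta$ is bounded.

**Theorem 2.** Let $\mathsf T\ge3$ and $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. For all $\eta,\epsilon>0$,

$$\mathtt{MSE}_{\mathsf K}\le\frac{C\sqrt\theta}{\epsilon^4\,\mathsf L^2}\quad\text{if }\mathsf K\ge\mathsf T+1,\qquad\quad \mathtt{MSE}_{\mathsf K}\le\frac{C\,\theta}{\epsilon^4\,\mathsf L^4}\quad\text{if }\mathsf K\ge\mathsf T+3. \tag{8}$$

*Proof:* See Sections III, IV and V.

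**Remark 1.** If $5\le\mathsf K\le\mathsf H-5$, then $m\le\mathsf N$ and $\mathsf L\ge(\mathsf H/5)^5$, so $\theta\le1+(5\mathsf N/\mathsf H)^5$. The factor $\theta$ is also bounded if $\mathsf E,\mathsf A$ are fixed and $\mathsf K<\mathsf H$, since then $m\le(\mathsf E+\mathsf A)\ln\mathsf N$ and $\mathsf L\ge\mathsf H$. Suppose that both theorems apply, that $\theta$ is bounded, and that $\epsilon\le1$ and $\eta\ge\epsilon^{-2}$. Then

$$\mathtt{MSE}_{\mathsf K}=\Theta\big(\mathtt{MSE}^*/\mathsf L^4\big)\qquad\text{for }\mathsf K\ge\mathsf T+3,$$

with constants that depend only on the bound on $\theta$. Each bit of choice is therefore worth a factor of $16$ in mean square error, compared with the factor of $4$ of an ordinary scalar quantizer.

Substituting the smallest node count of [1] gives the following.

**Corollary 1.** Fix $\eta,\epsilon>0$, let $\mathsf N=\mathsf T+\mathsf E+2\mathsf A+1$, and let $\mathsf T\to\infty$.

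1. If $\mathsf E$ and $\mathsf A\ge1$ are fixed, then $\mathtt{MSE}_{\mathsf T+1}$ is $O(\mathsf T^{-2\mathsf A})$ and $\Omega(\mathsf T^{-2\mathsf A}/\ln^2\mathsf T)$. If also $\mathsf A\ge3$, then $\mathtt{MSE}_{\mathsf T+3}=\Theta(\mathsf T^{-4(\mathsf A-2)})$.
2. If $\mathsf E=O(\mathsf T)$ and $\mathsf A=\lfloor a\mathsf T\rfloor$ for a fixed $0<a<1$, then $\mathtt{MSE}_{\mathsf T+1}=e^{-(2+o(1))h\mathsf T}$ and $\mathtt{MSE}_{\mathsf T+3}=e^{-(4+o(1))h\mathsf T}$, where $h=(1+a)\ln(1+a)-a\ln a$.

In both cases $\mathtt{MSE}^*$ is a positive constant. The last theorem shows that the range of $\mathsf N$ in (6) cannot be enlarged in general.

**Theorem 3.** Let $\mathsf T\ge3$ and $\mathsf N\ge\max\{\mathsf T+\mathsf E+2\mathsf A+1,\ 2\mathsf T+\mathsf E+\mathsf A+1\}$. Then $\mathtt{MSE}_{\mathsf K}=0$ for $2\mathsf T+1\le\mathsf K\le\mathsf H$.

*Proof:* See Sections III and IV.

**Remark 2.** Theorem 3 concerns an infimum. When $\mathsf A\le\mathsf T$, it gives arbitrarily small error with $\mathsf A$ fewer nodes than the $2\mathsf T+\mathsf E+2\mathsf A+1$ used by real Shamir sharing [1, Remark 1].

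**Remark 3.** If $\mathsf K=\mathsf H\le2\mathsf T$, the attack in Section VI leaves the decoder a single linear map. In that case the converse of [2] does apply, and $\mathtt{MSE}_{\mathsf H}\ge\mathtt{MSE}^*$.

## III. Proposed Coding Schemes

We explain the idea on six nodes before giving the general construction. Fix $0<\epsilon_0<\epsilon$. Let $R,S$ have the Laplace density $\frac{\epsilon_0}{2}e^{-\epsilon_0|r|}$, and let $s,t$ be uniform signs. These four variables are independent of each other and of the inputs. Put

$$U=A+R,\qquad V=B+S.$$

### A. Illustrative Example

Take $\mathsf N=6$, $\mathsf T=3$, $\mathsf E=0$, $\mathsf A=1$ and $\mathsf K=4$. These parameters satisfy $\mathsf N=\mathsf T+\mathsf E+2\mathsf A+1\le2\mathsf T$. In Scheme 1 below, any four correct outputs give arbitrarily accurate linear estimates of $UV$, $VR+US$ and $st$. For any constant $u$, they therefore give a linear estimate of

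$$UV-(VR+US)+u\,st=AB-st\,(Z-u),\qquad Z=st\,RS.$$

The constant $u$ may depend on the retained set. We call it the *label* of that set.

Give a set the label $\epsilon_0^{-2}$ if its complement is $\{1,2\}$, $\{3,4\}$ or $\{5,6\}$, and the label $-\epsilon_0^{-2}$ otherwise. Whichever node lies, the decoder can discard it together with its partner or together with some other node. Both labels thus remain available.

The error correction step of Section IV reveals a fine approximation of $Z$, and the decoder takes the nearer label. Since $\epsilon_0^2|Z|$ is a product of two independent unit exponential variables, the error approaches

$$\mathbb E\big(|Z|-\epsilon_0^{-2}\big)^2=(4-2+1)\,\epsilon_0^{-4}=3\epsilon_0^{-4}.$$

Proposition 1 below justifies this limit. For $\epsilon=1$ and $\eta=100$, letting $\epsilon_0\to\epsilon$ gives $\mathtt{MSE}_4\le3$, whereas $\mathtt{MSE}^*>3.5$.

### B. General Schemes

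Assume $\mathsf T\ge3$ and $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. Use the evaluation points $x_i=i\sqrt2$. For a positive integer $n$, let $\hat R$ and $\hat S$ be the points nearest to $R$ and $S$ in the respective grids

$$\Big\{\frac{k}{2n}:k\text{ odd},\ |k|\le n^2\Big\},\qquad \Big\{\frac{k}{4n}:k\text{ odd},\ |k|\le n^2\Big\}.$$

The grids are finite, rational, symmetric and disjoint, and neither contains $0$.

Node $i$ stores $\tilde A_i=p_A(x_i)$ and $\tilde B_i=p_B(x_i)$, where

$$\begin{aligned}p_A(x)&=U+\beta sx+\alpha\big(M_A(x)+F_A(x)\big),\\ p_B(x)&=V+\beta tx+\alpha\big(M_B(x)+F_B(x)\big).\end{aligned} \tag{9}$$

There are two choices of parameters.

- **Scheme 1.** Take $F_A=\hat Rx^{\mathsf T}$ and $F_B=\hat Sx^{\mathsf T}$. Let $\beta$ be a small positive rational, and let $\alpha=\sqrt3\,\beta^3$.
- **Scheme 2.** Take $F_A=\hat Rx^{\mathsf T+1}+\frac s2\hat R^2x^{\mathsf T}$ and $F_B=\hat Sx^{\mathsf T+1}+\frac t2\hat S^2x^{\mathsf T}$. Let $\beta=1$, and let $\alpha$ be a small positive rational multiple of $\sqrt3$.

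The masks $M_A,M_B$ are discrete. Reduce every possible value of $F_A$ and $F_B$ modulo $\prod_{i\in\mathcal T}(x-x_i)$, for every $\mathsf T$-set $\mathcal T$. Let $\Gamma$ be the finite set of remainders obtained. Its elements have degree below $\mathsf T$ and coefficients in $\mathbb Q(\sqrt2)$. Set

$$M_A=\sum_{\gamma\in\Gamma}J_\gamma\,\gamma,\qquad \mathbb P(J_\gamma=k)\propto e^{-(\epsilon-\epsilon_0)|k|/2}\quad(k\in\mathbb Z), \tag{10}$$

where the $J_\gamma$ are independent of each other and of all earlier variables. This is the two-sided geometric noise of [12]. Let $M_B$ be an independent copy of $M_A$. The two noise vectors defined by (9) are then independent and have zero mean.

#### 1) Privacy Analysis

Fix a $\mathsf T$-set $\mathcal T$, and let $\gamma^*\in\Gamma$ be the corresponding remainder of $F_A$. At the points of $\mathcal T$ we have $F_A=\gamma^*$. Hence $(\tilde A_i)_{i\in\mathcal T}$ is a fixed function of $(U,s,\mathbf J+\mathbf e_{\gamma^*})$, where $\mathbf J=(J_\gamma)_\gamma$ and $\mathbf e_\gamma$ is a coordinate vector.

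Given $A=a$, the remainder $\gamma^*$ is a function of $s$ and $U-a$. The triple therefore has density

$$\frac{\epsilon_0}{4}\,e^{-\epsilon_0|u-a|}\ \mathbb P\big(\mathbf J=\mathbf j-\mathbf e_{\gamma^*(s,\,u-a)}\big)$$

at $(u,s,\mathbf j)$. Change $a$ by at most $1$. The exponential changes by a factor of at most $e^{\epsilon_0}$. At most two coordinates of $\mathbf j-\mathbf e_{\gamma^*}$ change, each by one, so the probability changes by a factor of at most $e^{\epsilon-\epsilon_0}$. The same argument applies to $B$. Both schemes are thus $\mathsf T$-node $\epsilon$-DP for all $n,\alpha,\beta$.

#### 2) Accuracy Analysis

Assign a real label $u_{\mathcal K}$ to every $\mathsf K$-set. For an $\mathsf H$-set $\mathcal H$, define

$$\Delta_{\mathcal H}(z)=\min_{\mathcal K\subseteq\mathcal H}|z-u_{\mathcal K}|. \tag{11}$$

**Proposition 1.** For any labels,

$$\begin{aligned}\mathtt{MSE}_{\mathsf K}&\le\max_{\mathcal H}\mathbb E\big[\Delta_{\mathcal H}(RS)^2\big]&&\text{if }\mathsf K\ge\mathsf T+1,\\ \mathtt{MSE}_{\mathsf K}&\le\tfrac14\max_{\mathcal H}\mathbb E\big[\Delta_{\mathcal H}(R+S)^4\big]&&\text{if }\mathsf K\ge\mathsf T+3.\end{aligned} \tag{12}$$

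*Proof:* We first fix $n$ and let $\alpha\to0$. In this proof, $O(\cdot)$ bounds the norm $\|\cdot\|_2$, with constants independent of $\alpha$, $\beta$ and the input distributions. Write $G_A=M_A+F_A$ and $G_B=M_B+F_B$. Put $\hat A=U-\hat R$ and $\hat B=V-\hat S$, so that

$$UV-V\hat R-U\hat S=\hat A\hat B-\hat R\hat S. \tag{13}$$

*Weights for Scheme 1.* We have $p_Ap_B=P+r$, where

$$P=(U+\beta sx)(V+\beta tx)+\alpha(VG_A+UG_B),\qquad r=\alpha\beta x(tG_A+sG_B)+\alpha^2G_AG_B.$$

Here $\deg P\le\mathsf T$ and $r(x_i)=O(\alpha\beta)$. Interpolate the true outputs of the first $\mathsf T+1$ nodes of $\mathcal K$ by a polynomial $\sum_{k\le\mathsf T}c_kx^k$. Since $\mathsf T\ge3$,

$$c_0=UV+O(\alpha),\qquad c_2=\beta^2st+O(\alpha),\qquad c_{\mathsf T}=\alpha(V\hat R+U\hat S)+O(\alpha\beta).$$

With $\hat Z=(s\hat R)(t\hat S)$, identity (13) gives

$$c_0-\frac{c_{\mathsf T}}{\alpha}+u_{\mathcal K}\frac{c_2}{\beta^2}=\hat A\hat B-st\,(\hat Z-u_{\mathcal K})+O(\beta). \tag{14}$$

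*Weights for Scheme 2.* Now $p_Ap_B=P+r$, where

$$P=(U+sx)(V+tx)+\alpha\big((V+tx)G_A+(U+sx)G_B\big),\qquad r=\alpha^2G_AG_B. \tag{15}$$

Here $\deg P\le\mathsf T+2$. Interpolation on the first $\mathsf T+3$ nodes of $\mathcal K$ gives $c_0=UV+O(\alpha)$, $c_2=st+O(\alpha)$, and

$$\frac{c_{\mathsf T+1}}{\alpha}=V\hat R+U\hat S+\frac{st}{2}(\hat R^2+\hat S^2)+O(\alpha),\qquad \frac{c_{\mathsf T+2}}{\alpha}=t\hat R+s\hat S+O(\alpha).$$

Put $\hat Z=s\hat R+t\hat S$. Then $t\hat R+s\hat S=st\hat Z$ and $\hat R\hat S+\frac{st}2(\hat R^2+\hat S^2)=\frac{st}2\hat Z^2$. By (13),

$$c_0-\frac{c_{\mathsf T+1}}{\alpha}+u_{\mathcal K}\frac{c_{\mathsf T+2}}{\alpha}-\frac{u_{\mathcal K}^2}{2}c_2=\hat A\hat B-\frac{st}{2}(\hat Z-u_{\mathcal K})^2+O(\alpha). \tag{16}$$

The residual is now the square of a quantization error, which is the source of the exponent $4$.

The left sides of (14) and (16) are linear in the outputs, with coefficients depending only on $\mathcal K$. They define the weights $w_{\mathcal K,i}$. To meet Definition 3, replace any zero weight on $\mathcal K$ by $\alpha$. This adds only $O(\alpha)$ to the estimate.

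*Selection.* By Lemma 2 in Section IV, almost surely the decoder recovers $\hat Z$ and all true outputs from every $\mathbf y\in\mathcal Y_{\mathcal E,\mathcal A}$. Among the $\mathsf K$-sets whose received outputs are all correct, it selects one whose label is nearest to $\hat Z$. For any $\mathsf H$-set $\mathcal H$ disjoint from $\mathcal E\cup\mathcal A$, this ensures

$$|\hat Z-u_{\mathcal K}|\le\Delta_{\mathcal H}(\hat Z)\qquad\text{for every }\mathbf y\in\mathcal Y_{\mathcal E,\mathcal A}.$$

There are finitely many sets $\mathcal K$, so the largest remainder in (14) or (16) also tends to zero in norm. In Scheme 1 we obtain

$$\Big\|\sup_{\mathbf y}|d(\mathbf y)-AB|\Big\|_2\le\|\hat A\hat B-AB\|_2+\|\Delta_{\mathcal H}(\hat Z)\|_2+o(1).$$

In Scheme 2 the same holds with $\Delta_{\mathcal H}(\hat Z)$ replaced by $\frac12\Delta_{\mathcal H}(\hat Z)^2$.

Finally let $n\to\infty$. By dominated convergence, $\hat R\to R$ and $\hat S\to S$ in every $L^p$ with $p<\infty$. Since $\hat A-A=R-\hat R$ and $\hat B-B=S-\hat S$, independence gives $\|\hat A\hat B-AB\|_2\to0$ uniformly over the input distributions. The function $\Delta_{\mathcal H}$ is $1$-Lipschitz. The limit of $\hat Z$ is distributed as $RS$ in Scheme 1 and as $R+S$ in Scheme 2. This proves (12). ∎

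*Proof of Theorem 3:* Use Scheme 1, and retain any $\mathsf K$ correct outputs, found by Lemma 2. The first $2\mathsf T+1$ of them determine the coefficients $c_k$ of $p_Ap_B$ linearly and exactly. The leading coefficient is $c_{2\mathsf T}=\alpha^2\hat R\hat S$. By (13),

$$c_0-\frac{c_{\mathsf T}}\alpha+\frac{c_{2\mathsf T}}{\alpha^2}=\hat A\hat B+O(\beta).$$

Treat zero weights as above, let $\beta\to0$, and then let $n\to\infty$. ∎

## IV. Error Correction Methods

The selection step needs to know which outputs are correct, and it needs $\hat Z$. We give an exact method that works with $\mathsf T+\mathsf E+2\mathsf A+1$ nodes. We then show that least squares suffices for Scheme 2 if there are two more nodes.

### A. Exact Identification

Call a possible value of $p_A-U$ an *$A$-offset* and a possible value of $p_B-V$ a *$B$-offset*. There are countably many offsets, and their coefficients lie in $\mathbb F=\mathbb Q(\sqrt2,\sqrt3)$.

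Write $\mathbb F_0=\mathbb Q(\sqrt2)$, and note that $\mathbb F_0\cap\alpha\mathbb F_0=\{0\}$. The linear coefficient of an offset lies in $\pm\beta+\alpha\mathbb F_0$, so it determines the sign $s$ or $t$. The leading coefficient determines $\hat R$ or $\hat S$.

**Lemma 1.** Let $\mathcal S$ be a set of $\mathsf T+1$ nodes, and let $\varphi,\psi$ be offsets of the same scheme.

1. If $\lambda\in\mathbb R$ and $\varphi-\lambda\psi$ is constant on the points of $\mathcal S$, then $\lambda=\pm1$ and $\varphi-\lambda\psi$ is a constant polynomial.
2. If $\varphi$ is an $A$-offset and $\psi$ is a $B$-offset, then $1,\varphi,\psi$ are linearly independent on the points of $\mathcal S$.

*Proof:* Let $\Pi=\prod_{i\in\mathcal S}(x-x_i)$, and let $\chi=\sum_{i\in\mathcal S}x_i$. Then $\chi$ is an irrational element of $\mathbb F_0$. The functional $\Lambda(Q)=Q_{\mathsf T}+\chi Q_{\mathsf T+1}$ vanishes on constants and on $\Pi$. For every offset, $(\varphi_{\mathsf T},\varphi_{\mathsf T+1})/\alpha$ is a nonzero rational vector. Hence $\Lambda(\varphi)$ is a nonzero element of $\alpha\mathbb F_0$.

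In part 1, the degrees are at most $\mathsf T+1$, so $\varphi-\lambda\psi=c\Pi+c'$ for some reals $c,c'$. Applying $\Lambda$ gives $\lambda=\Lambda(\varphi)/\Lambda(\psi)\in\mathbb F_0$. It follows that $c=\varphi_{\mathsf T+1}-\lambda\psi_{\mathsf T+1}\in\alpha\mathbb F_0$.

Let $s_1,s_2$ be the signs of $\varphi,\psi$. Comparing linear coefficients gives $\beta(s_1-\lambda s_2)\in\mathbb F_0\cap\alpha\mathbb F_0$, so $\lambda=\pm1$. The coefficients of $x^{\mathsf T}$ and $x^{\mathsf T+1}$ in $\varphi-\lambda\psi$ now lie in $\alpha\mathbb Q$. They equal $-c\chi$ and $c$, and $\chi$ is irrational, so $c=0$.

For part 2, $\psi$ is not constant on the points of $\mathcal S$, because $\Lambda(\psi)\ne0$. A linear dependence would therefore make some $\varphi-\lambda\psi$ constant there. Part 1 would then give $\hat R=\pm\hat S$, which the grids exclude. ∎

A *candidate* for $\mathbf y$ is a pair $p'_A=U'+\varphi'$, $p'_B=V'+\psi'$ such that $p'_A(x_i)p'_B(x_i)=y_i$ on at least $\mathsf H$ unerased nodes. Here $U',V'$ are real, $\varphi'$ is an $A$-offset and $\psi'$ is a $B$-offset. The true pair is always a candidate.

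**Lemma 2.** Almost surely, the following holds for all $\mathbf y\in\mathcal Y_{\mathcal E,\mathcal A}$. Every candidate for $\mathbf y$ satisfies $p'_Ap'_B=p_Ap_B$ and has the true value of $\hat Z$.

*Proof:* The pair $(U,V)$ has a density and $\mathbb F$ is countable. So $U,V$ are almost surely algebraically independent over $\mathbb F$. We work on this event, which does not involve $\mathbf y$.

Let $\varphi,\psi$ be the true offsets. A candidate agrees with the true outputs on at least $\mathsf H-\mathsf A\ge\mathsf T+1$ nodes. Let $\mathcal S$ consist of $\mathsf T+1$ of them. For $i\in\mathcal S$,

$$\big(U'+\varphi'(x_i)\big)\big(V'+\psi'(x_i)\big)=\big(U+\varphi(x_i)\big)\big(V+\psi(x_i)\big). \tag{17}$$

Equivalently, on the points of $\mathcal S$,

$$(U'V'-UV)+U'\psi'+V'\varphi'=U\psi+V\varphi+\varphi\psi-\varphi'\psi'.$$

By Lemma 1, the matrix with columns $1,\psi',\varphi'$ has a left inverse over $\mathbb F$. Hence $U'$ and $V'$ are affine functions of $U,V$ with coefficients in $\mathbb F$.

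By algebraic independence, (17) is an identity in the polynomial ring $\mathbb F[U,V]$. By unique factorization, $U'+\varphi'(x_i)$ is a nonzero multiple of either $U+\varphi(x_i)$ or $V+\psi(x_i)$. The linear part of $U'$ does not depend on $i$. So the same alternative, with the same multiple $\lambda$, holds for all $i\in\mathcal S$.

Thus $(p'_A,p'_B)$ agrees on $\mathcal S$ with $(\lambda p_A,\lambda^{-1}p_B)$ or with $(\lambda p_B,\lambda^{-1}p_A)$. By Lemma 1, $\lambda=\pm1$ and the agreement is an identity of polynomials. A simultaneous sign change preserves $s\hat R$ and $t\hat S$, and a swap exchanges them. Neither affects $p_Ap_B$ or $\hat Z$. ∎

The decoder orders the countably many triples consisting of two offsets and an $\mathsf H$-set. It uses the first triple that admits a candidate. For each triple this is a semialgebraic condition on $\mathbf y$, and $(U',V')$ is then unique by Lemma 1. The rule is therefore Borel.

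### B. Least-Squares Identification

The rule above tests exact equalities between real numbers. This can be avoided in Scheme 2 when $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+3$.

Choose an $\mathsf H$-set $\mathcal J$ of unerased nodes and a polynomial $P'$ of degree at most $\mathsf T+2$ that jointly minimize $\sum_{i\in\mathcal J}(y_i-P'(x_i))^2$. Put

$$\mathcal V=\mathcal J\cup\big\{i\text{ unerased}:|y_i-P'(x_i)|\le\alpha^{3/2}\big\},\qquad Z'=P'_2P'_{\mathsf T+2}/\alpha.$$

Select a set $\mathcal K\subseteq\mathcal V$ whose label is nearest to $Z'$.

To analyze this rule, take $P$ and $r$ from (15), and put $\rho=(\sum_ir(x_i)^2)^{1/2}$. Then $\|\rho\|_2=O(\alpha^2)$, and the minimum above is at most $\rho^2$. The set $\mathcal J$ contains at least $\mathsf H-\mathsf A\ge\mathsf T+3$ honest nodes, and $|P'-P|\le2\rho$ at their points. By interpolation, all coefficients of $P'-P$ and all values $(P'-P)(x_i)$ are at most $c\rho$ in absolute value. The constant $c$ depends only on $\mathsf N$ and $\mathsf T$.

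Every $i\in\mathcal V$ therefore satisfies $|y_i-\tilde C_i|\le\alpha^{3/2}+(c+2)\rho$. The weights are $O(1/\alpha)$, so undetected errors change the estimate by $O(\alpha^{1/2})$ in norm.

As $\alpha\to0$, we have $\sup_{\mathbf y}|Z'-\hat Z|\to0$ in probability, uniformly over the input distributions. Also $(c+1)\rho\le\alpha^{3/2}$ with probability tending to one. On that event $\mathcal V$ contains every honest unerased node, so

$$|\hat Z-u_{\mathcal K}|\le\Delta_{\mathcal H}(\hat Z)+2|Z'-\hat Z|.$$

For fixed $n$ the left side is always bounded, so events of vanishing probability contribute $o(1)$. The second bound in (12) thus also holds with this rule.

## V. Quantization Analysis

It remains to choose labels that form a good quantizer inside every possible honest set at once. Let $\nu(z)=1/(\pi(1+z^2))$ be the Cauchy density, and let $\Phi$ be its distribution function.

**Lemma 3.** There are labels such that every $\mathsf H$-set $\mathcal H$ satisfies

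$$\int\Delta_{\mathcal H}(z)^4\,\nu(z)^5\,dz\le C\theta\,\mathsf L^{-4}. \tag{18}$$

*Proof:* If all labels are zero, the integral is a finite absolute constant. We may therefore assume that $\theta\mathsf L^{-4}=\mathsf L^{-4}+(m/\mathsf L)^5$ is below a small absolute constant. In particular, we may assume $\mathsf L\ge6(m+2)$.

Draw the labels independently from $\nu$, and fix $\mathcal H$. The $\mathsf L$ uniform points $\Phi(u_{\mathcal K})$, $\mathcal K\subseteq\mathcal H$, cut $[0,1]$ into gaps of lengths $g_0,\dots,g_{\mathsf L}$. These lengths have the joint law of $X_j/\sum_kX_k$, where $X_0,\dots,X_{\mathsf L}$ are independent unit exponential variables.

Write $X_j=|\zeta_j|^2/2$, with independent standard Gaussian vectors $\zeta_j\in\mathbb R^2$. Then $f=(\sum_jX_j^5)^{1/10}$ is a $2^{-1/2}$-Lipschitz function of $(\zeta_j)_j$, and $\mathbb Ef\le(120(\mathsf L+1))^{1/10}$. An $\omega$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/(2\omega^2)}$ [13, Thm. 5.6]. This and the Chernoff bound give

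$$\mathbb P\big(f>\mathbb Ef+\sqrt{m+2}\big)\le e^{-m-2},\qquad \mathbb P\Big(\sum_jX_j\le\frac{\mathsf L}2\Big)\le e^{\mathsf L/2}2^{-\mathsf L-1}\le e^{-m-2}.$$

There are $e^m$ sets $\mathcal H$, and $2e^{-2}<1$. Hence some choice of labels satisfies, for every $\mathcal H$,

$$\sum_jg_j^5\le\Big(\frac2{\mathsf L}\Big)^52^9\big(120(\mathsf L+1)+(m+2)^5\big)\le C\theta\,\mathsf L^{-4}. \tag{19}$$

By our smallness assumption, this forces $g_j\le1/4$ for all $j$.

Let $z\ge0$, and suppose that $\Phi(z)$ lies in gap $j$. The left endpoint of that gap is at least $1/4=\Phi(-1)$. It is therefore $\Phi(u)$ for a label $u\in[-1,z]$. On $[u,z]$ we have $\nu\ge\nu(z)/2$, so $\Delta_{\mathcal H}(z)\le z-u\le2g_j/\nu(z)$. The case $z<0$ is symmetric. Integrating over each gap gives $\int\Delta_{\mathcal H}^4\nu^5\le16\sum_jg_j^5$, and (18) follows from (19). ∎

*Proof of Theorem 2:* Take $\epsilon_0=\epsilon/2$. The variables $\epsilon_0^2RS$ and $\epsilon_0(R+S)$ have densities

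$$f_1(z)=\frac12\int_0^\infty e^{-v-|z|/v}\,\frac{dv}v,\qquad f_2(z)=\frac14(1+|z|)e^{-|z|}.$$

The density $f_1$ has a logarithmic singularity at $0$ and is $O(e^{-2\sqrt{|z|}})$ at infinity. Hence $\int f_1^2\nu^{-5}<\infty$. Also $\sup f_2\nu^{-5}<\infty$. For the labels of Lemma 3, it follows that

$$\int\Delta_{\mathcal H}^2f_1\le\Big(\int\Delta_{\mathcal H}^4\nu^5\Big)^{1/2}\Big(\int f_1^2\nu^{-5}\Big)^{1/2}\le\frac{C\sqrt\theta}{\mathsf L^2},\qquad \int\Delta_{\mathcal H}^4f_2\le\frac{C\theta}{\mathsf L^4}.$$

Multiply the labels by $\epsilon_0^{-2}$ in Scheme 1 and by $\epsilon_0^{-1}$ in Scheme 2. Proposition 1 then gives (8). ∎

## VI. Converse Analysis

We now prove Theorem 1. The bounds hold even if the selection is made with knowledge of the inputs and the noise. Put $\ell=\sqrt\mu$, and let $A,B$ be uniform on $I=[-\ell/2,\ell/2]$. Their second moments are at most $\eta$.

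### A. Reduction to a List of Linear Estimates

Fix an $\mathsf H$-set $\mathcal H$. Split its complement into $\mathcal E$ and $\mathcal A$, of sizes $\mathsf E$ and $\mathsf A$. Choose $\mathbf z\in\mathbb R^{\mathcal A}$ such that $\sum_{i\in\mathcal K\cap\mathcal A}w_{\mathcal K,i}z_i\ne0$ whenever $\mathcal K$ meets $\mathcal A$. This only requires avoiding finitely many hyperplanes.

Let the adversaries send $\tau\mathbf z$, with $\tau\to\infty$. For every realization of the inputs and noise, each estimate that uses an adversarial node diverges. The error (2) is therefore at least

$$\mathbb E\min_{\mathcal K\subseteq\mathcal H}e_{\mathcal K}^2,\qquad e_{\mathcal K}=\sum_{i\in\mathcal K}w_{\mathcal K,i}\tilde A_i\tilde B_i-AB. \tag{20}$$

The minimum is over $\mathsf L$ sets. Privacy enters only through the next lemma.

**Lemma 4.** If $|\mathcal T|\le\mathsf T$, then given $(\tilde A_i)_{i\in\mathcal T}$, the input $A$ almost surely has a density on $I$ bounded by $\kappa/\ell$. The same holds for $B$ given $(\tilde B_i)_{i\in\mathcal T}$.

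*Proof:* Any two points of $I$ are joined by $\lceil\ell\rceil$ steps of length at most one, and $e^{\epsilon\lceil\ell\rceil}\le\kappa$. So for $a,a'\in I$, the law of the shares given $A=a$ is at most $\kappa$ times their law given $A=a'$. Averaging over $a'$ shows that the joint law of $A$ and the shares is at most $\kappa$ times the product of its marginals. ∎

### B. The General Bound

Since $\mathsf H\le2\mathsf T$, we can split $\mathcal H$ into sets $\mathcal H_1,\mathcal H_2$ of size at most $\mathsf T$. Condition on $(\tilde A_i)_{i\in\mathcal H_1}$ and $(\tilde B_i)_{i\in\mathcal H_2}$. The vectors $(A,(\tilde A_i)_i)$ and $(B,(\tilde B_i)_i)$ remain independent. We can write

$$e_{\mathcal K}=F+G-AB,$$

where $F$ collects the terms from $\mathcal H_2$ and $G$ those from $\mathcal H_1$. Under the conditioning, $F$ depends only on the shares of $A$, and $G$ only on the shares of $B$.

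Let $p,q$ be the conditional densities of $A,B$. By Lemma 4, $\int p^2$ and $\int q^2$ are at most $\kappa/\ell$. For $\omega\ne0$, put

$$p_\omega(a)=p(a)\,\mathbb E[e^{\mathrm i\omega F}\mid A=a],\qquad q_\omega(b)=q(b)\,\mathbb E[e^{\mathrm i\omega G}\mid B=b].$$

Then $|p_\omega|\le p$ and $|q_\omega|\le q$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\big|\mathbb E\,e^{\mathrm i\omega e_{\mathcal K}}\big|=\Big|\iint e^{-\mathrm i\omega ab}p_\omega(a)q_\omega(b)\,da\,db\Big|\le\sqrt{\frac{2\pi}{|\omega|}}\;\frac\kappa\ell. \tag{21}$$

By averaging, the same bound holds without the conditioning.

Let $\xi$ be an independent standard Gaussian variable, and let $\tau>0$. We have $\mathbb E|\xi|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<1.721$. Hence (21) yields

$$\mathbb E\exp\Big(-\frac{e_{\mathcal K}^2}{2\tau^2}\Big)=\mathbb E\,e^{\mathrm i\xi e_{\mathcal K}/\tau}\le4.32\,\frac{\kappa\sqrt\tau}{\ell}.$$

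Let $D$ be the expectation in (20). By Jensen's inequality,

$$\exp\Big(-\frac D{2\tau^2}\Big)\le\mathbb E\max_{\mathcal K\subseteq\mathcal H}\exp\Big(-\frac{e_{\mathcal K}^2}{2\tau^2}\Big)\le4.32\,\frac{\kappa\mathsf L\sqrt\tau}{\ell}.$$

Choose $\tau$ so that the right side equals $e^{-1/4}$. Then

$$D\ge\frac{\tau^2}2=\frac{\ell^4}{2e\,(4.32\,\kappa\mathsf L)^4}\ge\frac{\mu^2}{2000\,\kappa^4\mathsf L^4}.$$

This proves (6). ∎

**Remark 4.** The argument does not use the form (1) of the shares or the fact that nodes multiply them. It applies to any independent $\mathsf T$-node $\epsilon$-DP encoders and any local functions of $(\tilde A_i,\tilde B_i)$. It also covers any decoder whose output always belongs to a fixed finite family of linear forms, such as a median or trimmed mean of linear estimates. In that case $\mathsf L$ is the number of forms supported on $\mathcal H$.

### C. Decoders That Retain at Most $\mathsf T+1$ Nodes

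Here we use the additive form (1). After rescaling shares and weights, we may assume $b_i\in\{0,1\}$.

Call $i\in\mathcal H$ *weak* if $b_i=1$ and $|\tilde S_i|<\ell/(8\kappa)$. When $b_i=1$ we have $\tilde S_i=\tilde B_i-B$. By Lemma 4, each node is therefore weak with probability at most $1/4$. Let $\Omega_0$ be the event that at most $\mathsf T$ nodes are weak. Since $\mathsf H\le2\mathsf T$, Markov's inequality gives $\mathbb P(\Omega_0)\ge1/2$.

Fix a value of $(\tilde S_i)_i$ in $\Omega_0$. This does not affect the law of $A$, its shares, or $B$. Fix $\mathcal K\subseteq\mathcal H$, and abbreviate its weights to $w_i$. Then

$$e_{\mathcal K}=BW+\sum_{i\in\mathcal K}w_i\tilde S_i\tilde A_i,\qquad W=\sum_{i\in\mathcal K}w_ib_i\tilde A_i-A.$$

Given $A$ and all its shares, $B$ is still uniform on $I$. For $\delta>0$, the conditional probability $\pi_\delta$ of $|e_{\mathcal K}|\le\delta$ thus satisfies $\pi_\delta\le2\delta/(\ell|W|)$.

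We claim that there is a function $A_0$ of at most $\mathsf T$ shares of $A$ such that

$$\pi_\delta\le\min\Big\{1,\ \frac{20\kappa\delta}{\ell\,|A-A_0|}\Big\}. \tag{22}$$

If at most $\mathsf T$ nodes of $\mathcal K$ have $b_i=1$, take $A_0=W+A$, and (22) is immediate.

Otherwise $|\mathcal K|=\mathsf T+1$ and $b_i=1$ throughout $\mathcal K$. Some $j\in\mathcal K$ is then not weak. Define

$$A_0=-\tilde S_j^{-1}\sum_{i\in\mathcal K\setminus\{j\}}w_i(\tilde S_i-\tilde S_j)\tilde A_i.$$

Substituting $\sum_iw_i\tilde A_i=W+A$ gives

$$e_{\mathcal K}=(B+\tilde S_j)W+\tilde S_j(A-A_0). \tag{23}$$

If $|\tilde S_j(A-A_0)|<2\delta$, then $|A-A_0|<16\kappa\delta/\ell$, and (22) is trivial. If not, either $\pi_\delta=0$, or (23) forces

$$\big(\ell/2+|\tilde S_j|\big)|W|\ge\tfrac12|\tilde S_j|\,|A-A_0|.$$

In the latter case $|W|\ge|A-A_0|/(8\kappa+2)\ge|A-A_0|/(10\kappa)$. This proves (22).

Now condition on the shares that determine $A_0$, and apply Lemma 4. Among intervals of length $\ell$, the integral of the right side of (22) is largest on the one centered at $A_0$. With $z=40\kappa\delta/\ell^2\le1$, we obtain

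$$\mathbb P\big(\Omega_0\cap\{|e_{\mathcal K}|\le\delta\}\big)\le\kappa z\Big(1+\ln\frac1z\Big).$$

Put $v=16\kappa\mathsf L$, and choose $\delta$ so that $z=1/(v\ln v)$. Then $1+\ln(1/z)\le3\ln v$. The sum of these probabilities over the $\mathsf L$ sets is thus at most $3/16$. With probability at least $1/2-3/16>1/4$, every $|e_{\mathcal K}|$ exceeds

$$\delta=\frac{\mu}{640\,\kappa^2\,\mathsf L\ln(16\kappa\mathsf L)}.$$

The expectation in (20) is therefore at least $\delta^2/4$, which proves (7). ∎

## VII. Conclusion

The redundancy that protects private multiplication against adversaries also gives the decoder a choice of outputs, and that choice can reduce the error far below $\mathtt{MSE}^*$. Fix $\eta$ and $\epsilon$, let $\mathsf T\ge3$ and $\mathsf T+\mathsf E+2\mathsf A+1\le\mathsf N\le2\mathsf T+\mathsf E+\mathsf A$, and suppose that $\theta$ is bounded. The optimal error then has order $\mathsf L^{-4}$ when at least $\mathsf T+3$ outputs are retained. It has order $\mathsf L^{-2}$, up to a factor $\ln^2\mathsf L$, when $\mathsf T+1$ are retained.

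Three gaps remain. For $\mathsf K=\mathsf T+2$, our bounds only place the exponent between $2$ and $4$. For $\mathsf K=\mathsf T+1$, we do not know whether the logarithm is needed. When $\epsilon$ is large or $\eta\ll\epsilon^{-2}$, the two sides differ in their dependence on $\eta$ and $\epsilon$. Like the schemes of [1], [2], ours need growing precision as their parameters approach the limit. We make no claim about their computational efficiency.
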